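# ON THE GENERALIZATION OF SGD WITH LOSS-SCALED NOISE: A CODIMENSION BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An over-parameterized model fits its training data in many ways, and many of these fits predict badly. We study constant-step mini-batch SGD with injected noise proportional to the square root of the loss. The noise amplitude is heavy-tailed, the iterate is reset if it leaves a ball, and the noise level is set by an integer $r$. We first prove that, almost surely, if the training loss tends to zero, then the iterates converge to a point on a manifold of global optima of codimension at most $r$. This holds for every analytic model and every fully connected ReLU network, with arbitrary data and singularities. For rational models of degree $D$, it gives test error $O(r\log(DN)/N)$ from $N$ samples under every data distribution, with no further dependence on the number of parameters. For analytic models and targets with continuous inputs, the test error is exactly zero once $N>r$. Finally, one non-degenerate optimum of codimension at most $r$ suffices for almost sure convergence. In particular, a tanh network of depth $L$ and width $m$ learns a generic teacher of width $k$ exactly from about $Lkm$ samples, although it has about $Lm^2$ parameters.

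## 1 INTRODUCTION

Modern networks have more parameters than training examples. Their training loss is non-convex, often non-smooth, and vanishes on a large singular set. Some points of this set predict well, while others only memorize (Zhang et al., 2021). The paper *On the convergence of SGD under the over-parameter setting*, called the source paper below, proposes to add noise proportional to the square root of the loss. It argues that constant-step SGD then reaches a global optimum almost surely and avoids the sharp ones. Its reason for studying sharpness is generalization, but it gives no bound on the test error. This leaves two questions.

1. Which property of a global optimum decides whether such an algorithm can converge to it, when the learning rate is fixed and the optimum may be singular?

2. Does that property force a small test error when there are fewer samples than parameters?

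We address both questions for a variant of that algorithm.

**Related Works** On the first question, the closest work is Wojtowytsch (2021). It studies a diffusion with loss-scaled noise and a non-degenerate manifold of optima, and finds a threshold for the existence of an invariant density that depends on the codimension. The idea that codimension matters comes from there. Linear stability (Wu et al., 2018) and analyses of label noise (Damian et al., 2021; Li et al., 2022) describe selection through the Hessian. Larsson (2026) treats singular analytic zero sets for Langevin dynamics. Our result is in discrete time, includes mini-batch noise, and excludes even optima whose Hessian is zero. We do not use the theorems of the source paper. Their last step applies Kolmogorov's zero-one law to a Markov chain, whose tail events need not be trivial.

On the second question, the closest work is Yoshida et al. (2025). They prove that a *randomly sampled* interpolator of an analytic model has zero test error once the sample size exceeds the codimension of the teacher-equivalent set. Their inputs have a density, and no training algorithm is analyzed. The dimension count in our Theorem 3.4(1) is theirs, with a precursor in Sontag (2002). Buzaglo et al. (2024) and Madhow & Wang (2026) also study random interpolators, and Zhang et al. (2024) prove local recovery. Generalization of label-noise SGD is known for particular models, such as diagonal linear networks (Li et al., 2022) and matrix sensing (arXiv:2612.13581). Our distribution-free bound combines the dynamics with the sample compression argument of Littlestone & Warmuth (1986).

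**Contributions**

1. We prove a codimension barrier: SGD cannot converge to a stratum of optima of codimension above $r$. No non-degeneracy is assumed. Conversely, one regular optimum of codimension at most $r$ gives almost sure convergence.

2. For rational models, we bound the test error of the limit under every distribution. The bound involves no norm, margin, training time or teacher, and the size of the model enters only through the logarithm of its degree.

3. For analytic models with continuous inputs, we prove that the limit has zero test error when $N>r$. For deep tanh networks, SGD attains the sample size that Yoshida et al. (2025) obtain for an ideal sampler.

**Technical Insight** Let $S$ be a manifold of optima of codimension $\rho$, and let $z$ be the displacement from $S$. For a squared loss $g$ we have $z\cdot\nabla g\approx2g$, whatever the eigenvalues of the Hessian. A gradient step of size $\eta$ therefore lowers $|z|^2$ by about $4\eta g$. Noise of variance $4\eta g/\nu$ per coordinate raises it by $4\eta g\rho/\nu$. The loss factors out, and $|z|$ behaves like a time-changed Bessel process of dimension $\rho-\nu$. Such a process cannot reach zero when its dimension exceeds two.

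At a singular optimum this picture fails, because the error in $z\cdot\nabla g\approx2g$ is $O(\sqrt g\,|z|^2)$ and can exceed $g$. The key observation is that this error changes $\log|z|$ by only $O(\sqrt g)$, which is the length of one step. It is therefore summable along every path of finite length. The heavy tail ensures that every successful path has finite length.

Low codimension then implies generalization. Each training example either lowers the dimension of the set of solutions or is already predicted correctly on it, and the first case can occur at most $r$ times.

## 2 PROBLEM FORMULATION

Section 2.1 describes the models and their optima. Section 2.2 describes the algorithm.

### 2.1 GLOBAL OPTIMA UNDER OVER-PARAMETRIZATION

Given data $(x_i,y_i)_{i\le N}$ with real labels and a model $f(\theta,x)$, $\theta\in\mathbb R^d$, put

$$F_i(\theta)=f(\theta,x_i)-y_i,\qquad g(\theta)=\frac1N\sum_{i=1}^NF_i(\theta)^2,\qquad J^*=\{\theta:g(\theta)=0\}.$$

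We write $F=(F_1,\dots,F_N)$. The set $J^*$ may be empty. For a fresh example $(x,y)$, the test error is $\operatorname{err}(\theta)=P(f(\theta,x)\ne y)$. Thus only an exact prediction counts as correct.

**Assumption 2.1.** *One of the following holds.*

- *(A) For each $x$, the function $f(\cdot,x)$ is real-analytic on $\mathbb R^d$.*
- *(R) The model is a fully connected ReLU network with biases and an affine output. In this case $\nabla F_i$ denotes the output of backpropagation, with $\operatorname{ReLU}'(0)$ fixed in $\{0,1\}$.*

**Claim 2.1.** *The set $J^*$ is a countable disjoint union of connected analytic submanifolds, called strata, with the following property. Each point of a stratum $S$ has a neighborhood $U$ and a constant $C$ such that*

$$|F_i(\theta)-\nabla F_i(\theta)\cdot(\theta-\bar\theta)|\le C|\theta-\bar\theta|^2\qquad(\theta\in U,\ \bar\theta\in S\cap U,\ i\le N).\tag{1}$$

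*Under (R), any prescribed semialgebraic subset of $J^*$ can be made a union of strata.*

*Proof.* Under (A), the zero set of an analytic function has a locally finite partition into connected analytic submanifolds (Bierstone & Milman, 1988), and (1) is Taylor's formula.

Under (R), $J^*$ is semialgebraic. It has a finite partition into connected semialgebraic analytic submanifolds, compatible with any finite family of semialgebraic sets (Bochnak et al., 1998). Choose it so that each pre-activation at each training input has constant sign in $\{-,0,+\}$ on each stratum.

Backpropagation at $(\theta,x_i)$ differentiates the polynomial $F_{i,\omega}$ obtained by freezing an on/off pattern $\omega$. If $\theta$ is close to a given point of $S$, then $\omega$ agrees with every nonzero sign on $S$. Hence $F_{i,\omega}=F_i=0$ on $S$, while $F_{i,\omega}(\theta)=F_i(\theta)$. Taylor's formula for these finitely many polynomials gives (1). $\square$

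We fix such a stratification. The next notion is needed only to prove that convergence occurs.

**Definition 1.** *A point $\theta^\dagger\in J^*$ is regular of rank $\rho$ if $A=DF(\theta^\dagger)$ has rank $\rho$ and $J^*$ contains a smooth submanifold of codimension $\rho$ through $\theta^\dagger$. Under (R), we also require that no pre-activation vanishes at a training input. We write $\mu(\theta^\dagger)$ for the least nonzero eigenvalue of $A^TA/N$.*

### 2.2 LOSS-SCALED NOISE WITH A HEAVY TAIL

Fix a closed ball $\Theta\subset\mathbb R^d$ and any $\theta_1\in\Theta$ with $g(\theta_1)>0$. Let $G>0$ bound every $|\nabla F_i|$ on $\Theta$. Choose an integer $r\ge2$, a batch size $b\le N$, and a constant learning rate

$$0<\eta\le\frac{b}{2000\,G^2Nr}.\tag{2}$$

Put $\nu=r-3/2$ and $s(\theta)=\sqrt{4\eta g(\theta)/\nu}$. The iteration is

$$
\begin{aligned}
u_n&=\frac{2\eta}{b}\sum_{i\in B_n}F_i(\theta_n)\nabla F_i(\theta_n),\qquad \Delta_n=-u_n+\tau_n\,s(\theta_n)\,\xi_n,\\
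\theta_{n+1}&=\begin{cases}\theta_n+\Delta_n,&\text{if }\theta_n+\Delta_n\in\Theta,\\ \theta_1,&\text{otherwise (a reset).}\end{cases}
\end{aligned}\tag{3}
$$

Given the past $\mathcal F_n$, the variables $B_n,\xi_n,\tau_n$ are independent. The batch $B_n$ is a uniform subset of size $b$, the vector $\xi_n$ is standard Gaussian, and $\tau_n\ge1$ satisfies

$$P(\tau_n>t\mid\mathcal F_n)=\gamma\,t^{-1/2}\qquad(t\ge1).$$

Thus $\tau_n=1$ with probability $1-\gamma$. Resets divide time into runs, and run $j$ uses a prescribed value $\gamma=\gamma_j\in(0,1]$. A constant sequence is allowed. The choice $\gamma_j=1/j$ needs no tuning.

This is Equation (5) of the source paper with three changes. The amplitude is calibrated by $r$. Resets replace the cap on the noise and the assumptions at infinity. The multiplier $\tau_n$ is heavy-tailed instead of Bernoulli. Heavy tails have been proposed as a model of gradient noise (Şimşekli et al., 2019), and Claim A.1 shows that our conclusions fail without them.

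Two facts are used throughout. First, $J^*$ has Lebesgue measure zero, by analyticity under (A) and by varying the output bias under (R). So $g(\theta_n)>0$ for all $n$ almost surely. Second, Cauchy–Schwarz and (2) give

$$|u_n|^2\le4\eta^2G^2Ng(\theta_n)/b\le s(\theta_n)^2/2000.\tag{4}$$

## 3 MAIN RESULTS

All results concern iteration (3) under Assumption 2.1 and condition (2). Each theorem is followed by a sketch, and the complete proofs are in the appendix. The first result restricts the possible limits.

**Theorem 3.1** (Codimension barrier). *For any data, the following holds almost surely on the event $\{g(\theta_n)\to0\}$. The path has finite length, $\sum_n g(\theta_n)^{1/4}<\infty$, and $\theta_n$ converges to a point $\theta_\infty$ in a stratum of codimension at most $r$.*

*Proof sketch.* A reset has conditional probability at least a constant times $\gamma g(\theta_n)^{1/4}$. A successful path has finitely many resets, which forces summability and finite length. Near a stratum $S$ of codimension above $r$, the function $\operatorname{dist}(\theta_n,S)^{-1/4}$ is a supermartingale up to factors controlled by the step lengths. It therefore stays bounded. $\square$

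The integer $r$ is the exact threshold for regular optima.

**Theorem 3.2** (Global convergence). *Suppose the interior of $\Theta$ contains a regular optimum $\theta^\dagger$ of rank at most $r$. Suppose $\gamma_j\le\eta\mu(\theta^\dagger)/(60r)$ for all large $j$, as holds for $\gamma_j=1/j$. Then $g(\theta_n)\to0$ almost surely. Every neighborhood of $\theta^\dagger$ contains $\theta_\infty$ with positive probability.*

*Proof sketch.* Near $\theta^\dagger$, the fourth root of the distance to the optima contracts in expectation. Each late run therefore has a fixed positive chance of being captured. $\square$

We turn to the test error. Call a model *rational of degree $D\ge1$* if

$$f(\theta,x)=P_x(\Phi(\theta))/Q_x(\Phi(\theta)).$$

Here $\Phi$ is an analytic diffeomorphism of $\mathbb R^d$ onto an open subset of $\mathbb R^d$. The polynomials $P_x,Q_x$ have degree at most $D$ and coefficients measurable in $x$, and $Q_x\circ\Phi$ never vanishes.

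For example, take a network of depth $L$ and width $m$ whose activation is rational of degree $q$ without real poles. Clearing denominators layer by layer gives $D\le(2mq)^L$. A two-layer tanh network on $\{0,1\}^p$ has $D\le m(p+1)+1$, with $\Phi$ sending each hidden weight or bias $w$ to $e^{2w}$.

**Theorem 3.3** (Distribution-free generalization). *Let the model be rational of degree $D$, let $N>r$, and let the data be i.i.d. from any distribution. With probability at least $1-\delta$ over the data, almost surely on $\{g(\theta_n)\to0\}$,*

$$\operatorname{err}(\theta_\infty)\le\frac{r\ln(eDN/r)+\ln(1/\delta)}{N-r}.\tag{5}$$

*Proof sketch.* By Theorem 3.1, the limit lies on a variety of interpolators that is cut out by at most $r$ examples. By Bézout's inequality, those examples determine at most $D^r$ candidates. The other examples act as a test set. $\square$

The order $r/N$ is optimal up to the logarithm. Take $f=\theta\cdot x$ on $\mathbb R^r$. Let the inputs $e_2,\dots,e_r$ have probability $1/N$ each, with the remaining mass on $e_1$. Draw the teacher uniformly from a cube inside $\Theta$. Theorem 3.2 applies, but every learner errs almost surely on unseen inputs, and their expected mass is at least $(r-1)/(4N)$.

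With continuous inputs, no degree bound is needed.

**Theorem 3.4** (Exact generalization). *Let $N>r$.*

1. *Let $X\subset\mathbb R^p$ be open and connected. Suppose $f$ is analytic on $\mathbb R^d\times X$, the labels are $y_i=f^*(x_i)$ with $f^*$ analytic on $X$, and the inputs have a joint density on $X^N$. Then $f(\theta_\infty,\cdot)=f^*$ on all of $X$, almost surely on $\{g(\theta_n)\to0\}$.*
2. *Suppose (R) holds, the labels come from a ReLU network $f^*$, and the inputs have a joint density. Then, almost surely on $\{g(\theta_n)\to0\}$, all but at most $r$ training inputs have a neighborhood on which $f(\theta_\infty,\cdot)=f^*$.*
3. *Suppose the inputs are fixed and the labels have a joint density. Then almost surely $g(\theta_n)\not\to0$, even if the model can fit the labels.*

*Proof sketch.* In each case, Sard's theorem shows that the optima to be excluded form a set of codimension above $r$. $\square$

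The hypothesis of Theorem 3.2 holds for generic narrow teachers. This gives learning guarantees in which convergence is no longer assumed.

**Corollary 3.1.** *Let the labels come from a teacher whose parameters have a density and are independent of the i.i.d. inputs. Suppose the teacher, padded with zeros, lies in the interior of $\Theta$. Take $\gamma_j=1/j$ and $c\le r<N$, with $c$ as below. Then $\theta_n$ converges to a global optimum almost surely, and the following hold.*

1. *(Sums of heads.) Let $f=\sum_{j\le m}a_j\phi(w_j,x)$, with $\phi$ analytic in $w_j\in\mathbb R^p$. Let the teacher have $k\le m$ heads, and put $c=m+kp$. If $f$ is rational, then (5) holds with probability at least $1-\delta$, for every input distribution.*
2. *(Deep tanh networks.) Let student and teacher be fully connected, with biases, affine output and widths $m_l\ge k_l\ge1$, where $m_0=k_0$ and $m_L=k_L=1$. Let the inputs have a density, and put $c=\sum_{l=1}^Lk_l(m_{l-1}+1)$. Then $f(\theta_\infty,\cdot)=f^*$ almost surely.*
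3. *(Deep ReLU networks.) Replace tanh by ReLU in item 2, and let $c$ be the number of teacher parameters. Then the conclusion of Theorem 3.4(2) holds almost surely, at every student width.*

In item 1 with $m=p$ and fixed $k$, error $\varepsilon$ requires only $\sqrt d/\varepsilon$ samples, up to constants and logarithms. In item 2 one may take $r=N-1$ without knowing the teacher's width, and $c+1$ samples suffice.

The condition $N>r$ in Theorem 3.4(1) cannot be dropped. Every optimum with Jacobian rank $N$ is regular. If $r\ge N$, Theorem 3.2 applies to every such interior optimum, whether or not it generalizes.

## 4 CONCLUSION

Loss-scaled noise with a heavy tail limits the codimension of the optimum that SGD can reach, and this is enough for generalization. The results concern injected noise and exact interpolation, and they do not describe SGD with sampling noise alone. The time to convergence may be exponential. For ReLU networks we obtain exactness near most training inputs, but no bound on the test error.

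# A APPENDIX

Constants $C$ may change from line to line. They may depend on the model, the data and the hyperparameters, but not on time, the current iterate or the value of $\tau$.

## A.1 COUNTER-EXAMPLE

**Claim A.1.** *Theorem 3.4(1) fails for purely Gaussian noise, that is, for $\gamma=0$.*

*Proof.* Take $f((a,w),x)=a(w\cdot x)^q$ on $\mathbb R^p$, with $p>N$ and zero labels. Let $q\ge2$ satisfy $q\nu\ge N+2$. Center $\Theta$ at zero. Choose an interior point $\theta^\circ=(a_0,w_0)$ with $a_0\ne0$ and with $w_0\ne0$ orthogonal to all inputs. Write $\theta-\theta^\circ=z+v$, where $z$ is the projection of $w$ on the span of the inputs. Homogeneity gives

$$z\cdot\nabla g=2qg,\qquad v\cdot\nabla g=2g\,(a-a_0)/a.$$

By (4), the expected change of $|z|^2$ under the step $\Delta$ is at most $(N+1-q\nu)s^2\le-s^2$. In a small ball around $\theta^\circ$, the expected change of $|v|^2$ is at most $Ks^2$ for some $K>0$.

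Thus $(K+1)|z|^2+|v|^2$, stopped on exit from the ball, is a nonnegative supermartingale with drift at most $-s^2$ before the exit. The first step lands arbitrarily near $\theta^\circ$ with positive probability. By the maximal inequality, with positive probability the iterates then remain in the ball, and $\sum_ng(\theta_n)<\infty$ on that event. The predictions stay close to the nonzero function $a_0(w_0\cdot x)^q$. $\square$

The Hessian of $g$ vanishes at $\theta^\circ$, so no Hessian-based measure of sharpness rejects it. With $\gamma_j=1/j$, the same model is learned exactly, because generic points of $\{a=0\}$ are regular of rank one.

## A.2 AUXILIARY LEMMAS

Small powers of the distance are classical Lyapunov functions (Lamperti, 1960). Here we need an inequality that remains valid when the noise is much larger than the distance.

**Lemma A.1.** *Let $\rho\ge r+1$, let $\xi\sim N(0,I_\rho)$, and put $\Psi(x)=\mathbb E|x+\xi|^{-1/4}$.*

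1. *For all $x,h$, we have $\Psi(x+h)\le(1+C|h|)\Psi(x)$.*
2. *Let $z\ne0$, and let the random vector $u$ satisfy $|u|^2\le1/20$ and $z\cdot\mathbb Eu\le\nu/2$. Then $\mathbb E\Psi(z-u)\le|z|^{-1/4}$.*

*Proof.* With $c_0=1/\Gamma(1/8)$, we have $|x|^{-1/4}=c_0\int_0^\infty t^{-7/8}e^{-t|x|^2}dt$. Take the Gaussian expectation and substitute $v=t/(1+2t)$ to obtain

$$\Psi(x)=c_0\int_0^{1/2}v^{-7/8}(1-2v)^{\rho/2-9/8}e^{-v|x|^2}\,dv.$$

Hence $\Psi(x)\asymp(1+|x|)^{-1/4}$ and $|\nabla\Psi(x)|\le C(1+|x|)^{-5/4}$. So $\log\Psi$ is Lipschitz, which gives item 1 for $|h|\le1$. The two-sided bound gives it for $|h|>1$.

For item 2, Hoeffding's lemma gives $\mathbb Ee^{2vz\cdot u}\le\exp(v\nu+v^2|z|^2/10)$. We also have $(1-2v)^{\rho/2-9/8}\le e^{-v(\rho-9/4)}$ and $\rho-9/4-\nu\ge1/4$. Therefore

$$\mathbb E\Psi(z-u)\le c_0\int_0^{1/2}v^{-7/8}e^{-v/4}e^{-(v-v^2/10)|z|^2}dv.$$

Substitute $t=v-v^2/10$. On $(0,1/2]$ we have $v^{-7/8}\le t^{-7/8}$ and $e^{-v/4}\le1-v/5=dt/dv$. The right side is thus at most $|z|^{-1/4}$. $\square$

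**Lemma A.2.** *Let $S$ be a stratum of codimension $\rho\ge r+1$, and put $V=\operatorname{dist}(\cdot,S)^{-1/4}$. Each point of $S$ lies in an open ball $U$ with the following property. For $\theta\in(U\cap\Theta)\setminus J^*$ and $\sigma\ge s(\theta)$, let $u$ be the mini-batch step at $\theta$ and let $\Delta=-u+\sigma\xi$. Then*

$$\mathbb E\left[\frac{V(\theta+\Delta)}{1+C|\Delta|}\mathbf 1\{\theta+\Delta\in U\}\right]\le(1+C\sigma)^2V(\theta).$$

*Proof.* **Step 1: the curvature of $S$.** Take $U$ so small that the nearest-point map $\pi:U\to S$ is defined and 2-Lipschitz, and that (1) holds on a neighborhood of $U\cup\pi(U)$. Put $\bar\theta=\pi(\theta)$ and $z=\theta-\bar\theta$. Let $P$ and $Q$ be the normal and tangent projections at $\bar\theta$.

For small $U$, the set $\pi(U)$ lies in a graph $\{\bar\theta+y+\psi(y)\}$ over the tangent ball of radius $2\operatorname{diam}U$. Here $\psi$ takes normal values, $\psi(0)=0$, and $\|D\psi(y)\|\le C|y|$ uniformly in $\bar\theta$. Extend $\psi$ by zero outside this ball.

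Suppose $\theta+\Delta\in U$, and write $\pi(\theta+\Delta)=\bar\theta+y+\psi(y)$. Then $|y|\le2|\Delta|$. Both $|Q\Delta-y|$ and $|z+P\Delta-\psi(y)|$ are at most $\operatorname{dist}(\theta+\Delta,S)$. Consequently

$$|z+P\Delta-\psi(Q\Delta)|\le(1+C|\Delta|)\operatorname{dist}(\theta+\Delta,S).$$

It suffices to bound $\mathbb E|z+P\Delta-\psi(Q\Delta)|^{-1/4}$.

By (4), $|\psi(Q\Delta)|\le C\sigma^2(1+|Q\xi|)^2$. The variables $P\xi$, $Q\xi$ and $u$ are independent. Integrate over $P\xi$, apply Lemma A.1(1), and then integrate over $Q\xi$. This gives

$$\mathbb E|z+P\Delta-\psi(Q\Delta)|^{-1/4}\le(1+C\sigma)\,\sigma^{-1/4}\,\mathbb E\Psi\Big(\frac{z-Pu}{\sigma}\Big).\tag{6}$$

**Step 2: the drift.** Write $s=s(\theta)$. By (1), there is a constant $C_1$ with

$$z\cdot\mathbb Eu=\frac{2\eta}N\sum_iF_i\,\nabla F_i\cdot z\le2\eta g+C_1s|z|^2=\frac{\nu s^2}2+C_1s|z|^2.$$

Put $\lambda=C_1s$, $z'=(1-\lambda)z$ and $u'=Pu-\lambda z$, so that $z-Pu=z'-u'$. Shrink $U$ so that $\lambda\le1/2$ and, using (4), $|u'|^2\le s^2/20$. The last display gives $z'\cdot\mathbb Eu'\le\nu\sigma^2/2$.

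Apply Lemma A.1(2) to $z'/\sigma$ and $u'/\sigma$. The right side of (6) is then at most $(1+C\sigma)|z'|^{-1/4}$. Finally, $|z'|^{-1/4}\le(1+\lambda)V(\theta)$ and $\lambda\le C_1\sigma$. $\square$

**Lemma A.3.** *Let $A\in\mathbb R^{N\times d}$ have rank $1\le\rho\le r$ and rows $a_i$ with $|a_i|\le G$. Let $\mu$ be the least nonzero eigenvalue of $A^TA/N$. Let $z$ be a unit vector and $\xi$ a standard Gaussian vector, both in the row space. Put*

$$u=\frac{2\eta}b\sum_{i\in B}(a_i\cdot z)a_i,\qquad s^2=\frac{4\eta|Az|^2}{N\nu}.$$

*If $0\le\gamma\le\eta\mu/(60r)$, then $\mathbb E|z-u+\tau s\xi|^{1/4}\le1-\eta\mu/(20r)$.*

*Proof.* Put $h=2\eta G^2\le1/(1000r)$ and $x=z-u$. We have $u=Hz$ with $0\preceq H\preceq hI$, and $\mathbb E\,z\cdot u=\nu s^2/2$. Since $r/4\le\nu\le r$, it follows that

$$1-h\le|x|\le1,\qquad\mathbb E|x|^2-1\le-(1-h/2)\nu s^2,\qquad4\eta\mu/r\le s^2\le8h/r.$$

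Let $Z=2s\,x\cdot\xi+s^2|\xi|^2$ and $Y=|x+s\xi|^2-1=|x|^2-1+Z\le Z$. Gaussian moments give

$$
\begin{aligned}
\mathbb EY&\le(\rho-\nu+h\nu/2)s^2\le1.501s^2,\\
\mathbb EY^2&\ge\mathbb E\operatorname{Var}(Z\mid x)\ge4(1-h)^2s^2\ge3.99s^2,\\
\mathbb EY^3&\le\mathbb EZ^3\le12(\rho+2)s^4+\rho(\rho+2)(\rho+4)s^6\le0.1s^2.
\end{aligned}
$$

The fourth derivative of $(1+y)^{1/8}$ is negative, so for $Y\ge-1$,

$$(1+Y)^{1/8}\le1+\tfrac18Y-\tfrac7{128}Y^2+\tfrac{35}{1024}Y^3.$$

Hence $\mathbb E|x+s\xi|^{1/4}\le1-s^2/40\le1-\eta\mu/(10r)$.

Conditionally on $\tau>1$, the mean of $\tau^{1/4}$ is $2$. The conditional mean of $|x+\tau s\xi|^{1/4}$ is therefore at most $1+2(s^2\rho)^{1/8}\le3$. The total is at most $1-\eta\mu/(10r)+3\gamma$. $\square$

**Lemma A.4.** *Let $\mathcal H$ be a countable family of smooth functions on $\mathbb R^d\times X$, with $X\subset\mathbb R^p$ open. Given $x_1,\dots,x_n$, consider the set of $\theta$ such that, for every $i$, some $h\in\mathcal H$ satisfies $h(\theta,x_i)=0$ and $\nabla_xh(\theta,x_i)\ne0$. For almost every $(x_1,\dots,x_n)$, this set is covered by countably many submanifolds of codimension $n$. It is empty if $n>d$.*

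*Proof.* Fix $h_1,\dots,h_n\in\mathcal H$. The conditions $h_i(\theta,x_i)=0$ and $\nabla_xh_i(\theta,x_i)\ne0$ define a submanifold of $\mathbb R^d\times X^n$ of codimension $n$, since each equation has nonzero derivative in its own block $x_i$. By Sard's theorem, almost every point of $X^n$ is a regular value of the projection from this submanifold. The fiber over such a point is empty or has dimension $d-n$. Take the union over all choices of the $h_i$. $\square$

## A.3 PROOF OF THEOREM 3.1

We use Lévy's extension of the Borel–Cantelli lemma. If $Z_n\in[0,1]$ is $\mathcal F_{n+1}$-measurable, then almost surely $\sum Z_n$ and $\sum\mathbb E[Z_n\mid\mathcal F_n]$ converge or diverge together.

Let $E$ be the event that there are finitely many resets. Since $g(\theta_1)>0$, it contains $\{g(\theta_n)\to0\}$. We prove all conclusions on $E$. Write $s_n=s(\theta_n)$ and $\sigma_n=\tau_ns_n$.

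**Step 1: finite length.** Put $R=\operatorname{diam}\Theta+\max_\Theta s$. By (4), a reset occurs if $\sigma_n>R$ and $|\xi_n|\ge2$. Its conditional probability is therefore at least $\gamma\sqrt{s_n/R}\,P(|\xi|\ge2)$. On $E$, the value of $\gamma$ is eventually constant and positive. So $\sum\sqrt{s_n}<\infty$ almost surely on $E$, that is, $\sum g(\theta_n)^{1/4}<\infty$.

Put $Y_n=\sigma_n(1+|\xi_n|)$, which bounds both $\sigma_n$ and $|\Delta_n|$. For every $t>0$ we have $P(Y_n>t\mid\mathcal F_n)\le C\sqrt{s_n/t}$. Integrating over $t\in(0,1)$ gives

$$\mathbb E[\min(Y_n,1)\mid\mathcal F_n]\le C\sqrt{s_n}.$$

Hence $\sum Y_n<\infty$ almost surely on $E$. The path has finite length and converges to a point of $J^*$.

**Step 2: the barrier.** Fix a stratum $S$ of codimension above $r$, a ball $U$ from Lemma A.2, and a time $n_0$. Let $I_n$ indicate that $\theta_{n_0},\dots,\theta_n\in U$, with no reset between these times. Define

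$$M_n=I_nV(\theta_n)\prod_{j=n_0}^{n-1}(1+C|\Delta_j|)^{-1}(1+C\sigma_j)^{-2}.$$

Condition on $\mathcal F_n$ and $\tau_n$, and apply Lemma A.2. This shows that, given $\mathcal F_{n_0}$, the process $M_n$ is a nonnegative supermartingale with finite initial value. It is therefore bounded almost surely, for all $n_0$ simultaneously.

On $E\cap\{\theta_\infty\in S\cap U\}$, some $n_0$ has $I_n=1$ for every $n\ge n_0$. By Step 1 the product has a positive limit, while $V(\theta_n)\to\infty$. So this event is null. Countably many pairs $(S,U)$ cover all strata of codimension above $r$. $\square$

## A.4 PROOF OF THEOREM 3.2

Let $S$ be the submanifold in Definition 1. Put $A=DF(\theta^\dagger)$, $\mu=\mu(\theta^\dagger)$, $\gamma_*=\eta\mu/(60r)$ and $W=\operatorname{dist}(\cdot,S)^{1/4}$. The rank of $A$ is positive because $J^*$ is null. The tangent space of $S$ at $\theta^\dagger$ lies in $\ker A$ and has the same dimension. The normal space is therefore the row space of $A$. Let $P$ be the projection on it.

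**Step 1: contraction.** Take points $\vartheta_j\notin S$ tending to $\theta^\dagger$, with nearest points $\bar\vartheta_j\in S$ at distance $\ell_j$. Along a subsequence, $(\vartheta_j-\bar\vartheta_j)/\ell_j$ tends to a unit vector $z$ in the row space, and $F(\vartheta_j)/\ell_j\to Az$. For fixed $(B,\tau,\xi)$, the step $\Delta$ taken at $\vartheta_j$ then satisfies

$$\operatorname{dist}(\vartheta_j+\Delta,S)/\ell_j\longrightarrow|z-u+\tau sP\xi|,$$

with $u$ and $s$ as in Lemma A.3. The left side is at most $1+C\tau(1+|\xi|)$, whose fourth root is integrable.

Dominated convergence and Lemma A.3 now show that, on every sufficiently small ball $U\subset\Theta$ centered at $\theta^\dagger$,

$$\mathbb EW(\theta+\Delta)\le(1-\kappa)W(\theta),\qquad\kappa=\eta\mu/(40r).$$

This is uniform over $\gamma\in[0,\gamma_*]$, since the expectation is affine in $\gamma$. We also have $\mathbb E|\Delta|^{1/4}\le CW(\theta)$ on $U$.

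**Step 2: capture.** Start from $\theta\in U$, and let $\zeta$ be the first step at which $\theta_n+\Delta_n\notin U$. Step 1 gives

$$\mathbb E\sum_{n\le\zeta}|\Delta_n|^{1/4}\le CW(\theta)/\kappa.$$

If $\zeta<\infty$, the sum is at least $\operatorname{dist}(\theta,\partial U)^{1/4}$. By Markov's inequality, there is a smaller ball $U'$ around $\theta^\dagger$ from which $\zeta=\infty$ with probability at least $1/2$.

**Step 3: repeated runs.** Since $s(\theta_1)>0$ and $\gamma_*\le1/2$, the first step of a run lands in $U'$ with probability at least some $p_*>0$, uniformly over $\gamma\le\gamma_*$. Each sufficiently late run is therefore the last with conditional probability at least $p_*/2$. Hence $P(E)=1$, and Section A.3 gives $g(\theta_n)\to0$.

Every run is reached with positive probability. So $P(\theta_\infty\in\overline U)>0$, and $U$ can be arbitrarily small. $\square$

## A.5 PROOF OF THEOREM 3.3

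We use Bézout's inequality (Heintz, 1983). Let $Y\subset\mathbb C^d$ be an irreducible variety, and let $h$ be a polynomial of degree at most $D$ that is not identically zero on $Y$. Then the irreducible components of $Y\cap\{h=0\}$ have dimension $\dim Y-1$, and their degrees sum to at most $D\deg Y$.

Put $h_{x,y}=P_x-yQ_x$ and $h_i=h_{x_i,y_i}$. For a variety $Y$, let $e(Y)$ be the probability that $h_{x,y}$ is not identically zero on $Y$ for a fresh example. Then $\operatorname{err}(\theta)\le e(Y)$ whenever $\Phi(\theta)\in Y$.

**Step 1: few candidates.** For $I\subset\{1,\dots,N\}$, define a family $\mathcal C_I$ as follows. Start from $\mathbb C^d$. For each $i\in I$ in increasing order, intersect the current variety with $\{h_i=0\}$ and choose an irreducible component. Let $\mathcal C_I$ consist of all possible results. It depends only on the examples in $I$. By Bézout's inequality its total degree, and hence its size, is at most $D^{|I|}$.

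Let $\varepsilon$ be the right side of (5), which we may assume is below one. Condition on the examples in $I$, where $|I|\le r$. If $Y\in\mathcal C_I$ has $e(Y)>\varepsilon$, then all the other $h_i$ vanish on $Y$ with probability at most $e^{-\varepsilon(N-r)}$. The probability that this occurs for some $I$ and $Y$ is at most

$$\sum_{j\le r}\binom NjD^je^{-\varepsilon(N-r)}\le(eDN/r)^re^{-\varepsilon(N-r)}=\delta.$$

Assume from now on that it does not occur.

**Step 2: compression.** Let $S$ be a stratum of codimension at most $r$, and let $Z$ be the Zariski closure of $\Phi(S)$ in $\mathbb C^d$. It is irreducible, because the analytic functions on the connected manifold $S$ form an integral domain. Its complex dimension is at least $\dim S\ge d-r$, and every $h_i$ vanishes on it.

Put $Z_0=\mathbb C^d$. If $h_i$ vanishes on $Z_{i-1}$, put $Z_i=Z_{i-1}$. Otherwise, let $Z_i$ be a component of $Z_{i-1}\cap\{h_i=0\}$ that contains $Z$. Each index of the second kind lowers the dimension by one, so these indices form a set $I$ with $|I|\le r$.

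Now $Z_N\in\mathcal C_I$, and every $h_i$ vanishes on $Z_N$. Step 1 gives $e(Z_N)\le\varepsilon$. Thus $\operatorname{err}\le\varepsilon$ on $S$, and Theorem 3.1 completes the proof. $\square$

## A.6 PROOF OF THEOREM 3.4

*Item 1.* Put $R=f-f^*$, and let $T=\{\theta:R(\theta,\cdot)\equiv0\}$, a closed set. If $\theta\in J^*\setminus T$, then $R(\theta,\cdot)$ vanishes to finite positive order at each $x_i$. So some derivative $\partial_x^\alpha R$ vanishes at $(\theta,x_i)$ and has nonzero $x$-gradient there.

Apply Lemma A.4 to the family $\{\partial_x^\alpha R\}$. Almost surely, $J^*\setminus T$ is covered by countably many submanifolds of codimension $N>r$. It therefore contains no nonempty open piece of a stratum of codimension at most $r$. Every such stratum lies in $T$, and Theorem 3.1 applies.

*Item 2.* Freezing the on/off patterns of both networks gives finitely many functions $R_\omega(\theta,x)$, polynomial in $\theta$ and affine in $x$. Let $\theta\in J^*$, and suppose $R(\theta,\cdot)$ does not vanish identically near $x_i$. There is a sequence tending to $x_i$ on which $R=R_\omega\ne0$ for a single $\omega$. By continuity $R_\omega(\theta,x_i)=0$. Since $R_\omega$ is affine in $x$, its $x$-gradient is nonzero.

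The set of $\theta\in J^*$ with at least $r+1$ such inputs is semialgebraic. Apply Lemma A.4 to each subset of $r+1$ inputs. Almost surely this set has codimension above $r$. Make it a union of strata by Claim 2.1, and apply Theorem 3.1.

*Item 3.* Apply Lemma A.4 with the label in the role of $x$. Use the functions $f(\theta,x_i)-y$ under (A), and their versions with frozen patterns under (R). Their $y$-derivative is $-1$. So almost surely every stratum has codimension at least $N>r$, and Theorem 3.1 excludes $g(\theta_n)\to0$. $\square$

## A.7 PROOF OF COROLLARY 3.1

By Theorems 3.1–3.4, it suffices to find a regular optimum of rank at most $c$ arbitrarily near the padded teacher.

For fixed inputs, let $F^0$ be the residual map of the teacher's own architecture. For almost every teacher $\theta^*$, this map is analytic and has constant rank near $\theta^*$. In the analytic case this holds because the rank is maximal off a null set. In the ReLU case, varying the biases shows that almost surely no pre-activation vanishes, and we apply the same fact to each polynomial piece.

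Call this rank $\rho_0$. It is at most the number of teacher parameters. By the constant rank theorem, the zero set of $F^0$ near $\theta^*$ is a manifold $S_0$ of codimension $\rho_0$.

*Item 1.* Put $\varphi(w)=(\phi(w,x_i))_{i\le N}$, and let $\mathcal V$ be the span of its values. By analyticity, its values on any nonempty open set also span $\mathcal V$.

Set $a_j=0$ for $j>k$. Choose small $w_{k+1},\dots,w_m$ in turn, so that $\varphi(w_j)$ lies outside the span of $\operatorname{im}DF^0(\theta^*)$ and the earlier choices. This is possible until that span equals $\mathcal V$, after which we choose any small $w_j$.

If every choice enlarges the span, the Jacobian has rank $\rho_0+m-k$. This is the codimension of the manifold of optima on which the first $k$ heads lie in $S_0$ and $a_j=0$ for $j>k$. Otherwise $F$, which takes values in $\mathcal V$, is a submersion onto $\mathcal V$ at the chosen point. In both cases the point is regular, with rank at most $\rho_0+m-k\le m+kp$.

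*Item 2.* Let $\delta_{l,j}(x)$ be the derivative of the teacher's output with respect to the bias of neuron $j$ in layer $l$. We claim that, for almost every teacher, every hidden neuron is nonconstant and the functions $\delta_{l,1},\dots,\delta_{l,k_l}$ are linearly independent for each $l$.

Each condition is the nonvanishing of a Gram determinant over a cube, which is analytic in the teacher. One example for each $l$ therefore suffices. For $l=L$ we have $\delta_{L,1}=1$. For $l<L$, take zero biases, give neuron $j$ of layer $l$ incoming weights equal to $j$, and set all other weights to one. All neurons are then nonconstant, and

$$\delta_{l,j}(x)=\chi(x)\operatorname{sech}^2(j\,t(x)),$$

with $\chi>0$ and $t$ nonconstant. The analytic functions $\operatorname{sech}^2(jt)$ have different decay rates, so they are independent on every interval. This proves the claim.

Let $\mathcal V$ be the span of the teacher's partial derivatives, viewed as functions of $x$. We add the extra neurons one at a time, all with zero outgoing weights. An extra neuron in layer $l-1$ reads one teacher neuron or input coordinate $t(x)$ of layer $l-2$, and computes $h=\tanh(\alpha t+\beta)$. The only nonzero partial derivatives that it adds are $h\delta_{l,j}$, $j\le k_l$.

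For some $(\alpha,\beta)$, these functions are independent modulo $\mathcal V$. Suppose not, and take $h=\tanh(n(t-t_0))$ with $t_0$ interior to the range of $t$. Normalize the coefficients of the resulting relations and pass to a convergent subsequence. A finite-dimensional function space is closed under pointwise limits, so

$$\operatorname{sign}(t-t_0)\,\bar\delta\in\mathcal V$$

for some nonzero combination $\bar\delta$ of the $\delta_{l,j}$. This function is analytic, yet it equals $\bar\delta$ on one open set and $-\bar\delta$ on another. That is impossible.

By analyticity, independence then holds for arbitrarily small $(\alpha,\beta)$. Fix such a choice, enlarge $\mathcal V$, and continue. In total we add $n_1=\sum_lk_l(m_{l-1}-k_{l-1})$ dimensions, and the final space has dimension at most $c<N$.

The construction does not depend on the inputs. For almost all inputs, evaluation at $x_1,\dots,x_N$ is injective on the final space, since a suitable minor is a nonzero analytic function of them. So the Jacobian has rank $\rho_0+n_1$. Now let the teacher block range over $S_0$, set the $n_1$ weights from extra neurons to teacher neurons to zero, and leave all other parameters free. This is a manifold of optima of codimension $\rho_0+n_1\le c$, so the point is regular.

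*Item 3.* Give every extra neuron zero weights and a small negative bias. Near this point the extra neurons are inactive on all training inputs, so $F$ equals $F^0$ evaluated on the teacher block. The point is regular of rank $\rho_0\le c$. $\square$
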